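\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\pr}{\mathrm{pr}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title[Optimal recovery of posterior moments from latent states]{Optimal recovery of posterior moments from stable latent states of losses polynomial in the log-likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

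\begin{abstract}
For affine Bayesian inverse problems, a transformation of the latent states of a variational autoencoder can return the exact posterior mean and covariance [Tonini, A. and Dede', L., arXiv:2502.13105]. We determine what can be achieved for nonlinear problems. We consider all losses with $k$ latent states that are polynomials of degree $p$ in the log-likelihood, followed by an arbitrary transformation. The selected stationary point is assumed to be locally unique and to depend continuously on the log-likelihood. Over the forward maps obtained by perturbing a smooth nonconstant map on a cube of $\R^D$ by at most $\epsilon\le1$ in the $C^s$ norm, we prove that the smallest worst-case error has order $(\epsilon k^{-s/D})^{p+1}$, for $k$ above a constant. Thus no such loss is exact, the evidence lower bound with a suitable family is optimal among losses of degree one, and each additional degree gains exactly one order. We also give a sensor problem in which, even if the loss is designed for the known forward map, a fixed small worst-case error requires a number of latent states proportional to the number of observations.
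\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Bayesian inverse problem, variational autoencoder, minimax error, waist inequality.

\noindent\textbf{MSC codes:} 62F15, 68T07, 41A46, 14P10.

\section{Introduction}

The solution of a Bayesian inverse problem is a posterior distribution \cite{stuart}, which in applications is often summarized by its mean and covariance. Variational AutoEncoders (VAEs) \cite{kingma} can return these quantities in real time after an offline training. The Uncertainty Quantification VAE (UQ-VAE) of \cite{goh} is trained on pairs of parameters and observations. The enhanced version (eUQ-VAE) of Tonini and Dede' \cite{tonini} trains its encoder without the parameters, by evaluating the log-likelihood. Its latent states describe a proxy distribution, which in general is not the posterior. Nevertheless, for an affine forward map, an explicit transformation of any stationary point gives the exact posterior mean and covariance. The extension to nonlinear maps is left open in \cite{tonini}. A later variant removes the sample mean from the loss and comes with an approximation result for general maps \cite{tonini2}.

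The construction of \cite{tonini} widens the design space of variational inference. The loss need not be a divergence, and the latent states need not parametrize an approximate posterior. It is enough that the moments can be read from them. This raises the question of how accurate such a method can be on nonlinear problems, when the loss and the transformation are both chosen as well as possible.

The available results concern particular losses, mostly the evidence lower bound (ELBO). In \cite{katsevich}, the errors in the mean and covariance of Gaussian variational inference are bounded in the large sample regime. In \cite{plummer}, the bias is shown to be of second order for statistics in the tangent space of the variational family. Exact recovery holds under symmetries of the posterior \cite{margossian,marks}. Linear response methods correct the covariance after the optimization \cite{giordano}. In \cite{bamler}, the ELBO is replaced by bounds that are polynomials of higher degree in the log-likelihood. These keep unbiased stochastic gradients and avoid exponential importance weights, and they improve the covariances in experiments. We know of no lower bound that is valid for all losses of a given degree, nor of a result that quantifies what the degree can gain.

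This work answers both questions. We consider losses of degree $p$ in the log-likelihood with $k$ latent states. We assume that the selected stationary point is stable, in the sense that it is locally unique and continuous in the log-likelihood. The forward map ranges over the perturbations of size $\epsilon\le 1$ in $C^s$, supported in a cube of $\R^D$, of a smooth map that is not constant on that cube. We prove that, for $k$ above a constant,
\begin{equation}\label{eq:main}
\inf_{\text{loss, transformation}}\ \ \sup_{\text{forward map}}\ \big|\text{error}\big|\ \asymp\ \big(\epsilon\,k^{-s/D}\big)^{p+1}
\end{equation}
for each entry of the posterior mean and covariance. The lower bound requires no bound on the coefficients or on the conditioning of the loss, and no regularity of the transformation. The upper bound is attained by an explicit loss, which for $p=1$ is equivalent to the ELBO of an exponential family. Consequently, no stable stationary point of an ELBO with $k$ parameters, whether for a mixture or a normalizing flow, can be postprocessed to a better rate than $k^{-2s/D}$ on this class, whereas a loss of degree $p\ge2$ does better.

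The main contribution is the lower bound. Its continuity assumption is the one used for nonlinear widths \cite{devore,krieg}. Bounds on widths do not apply, however, because the moments are themselves finitely many continuous functions of the log-likelihood. The number of states needed by a loss is also studied as elicitation complexity \cite{frongillo}, but there the loss is linear in the distribution and moments are recovered exactly. Here the obstruction comes from the degree. We show that a sum of $N$ powers of order $p+1$ oscillates by a multiple of $N$ on some level set of the latent states, whenever $k$ is a small fraction of $N$. This can be seen as a real and approximate counterpart of the fact that diagonal forms have large strength, in the terminology of \cite{ananyan}.

The text proceeds as follows: Section~\ref{sec:bip} defines the class of methods and proves the two sides of \eqref{eq:main}; Section~\ref{sec:vae} applies the lower bound to the eUQ-VAE and to encoders built for one known forward map; Section~\ref{sec:concl} discusses the results and their limitations.

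\section{Bayesian inverse problems}\label{sec:bip}

Consider the model $Y=\mathcal F(U)+E$ with $\mathcal F:\R^D\to\R^O$. The variables $U\sim\mathcal N(\bmu_\pr,\Gamma_\pr)$ and $E\sim\mathcal N(\bmu_E,\Gamma_E)$ are independent, and their covariance matrices are positive definite. Given $\by\in\R^O$, the misfit (the negative log-likelihood, up to a constant) and the posterior are
\[
\Phi(\bu)=\tfrac12\norm{\by-\bmu_E-\mathcal F(\bu)}^2_{\Gamma_E^{-1}},\qquad
\pi_\Phi\propto e^{-\Phi}\,\mathcal N(\bmu_\pr,\Gamma_\pr).
\]
We denote by $Q(\Phi)$ any one entry of the mean or of the covariance matrix of $\pi_\Phi$. For nonlinear $\mathcal F$, these moments generally differ from the maximum a posteriori estimate and the Laplace covariance.

We fix $\by$, a closed cube $\Omega\subset\R^D$ and a $C^\infty$ reference map $\mathcal F_0$ that is not constant on $\Omega$. The map $\mathcal F_0$ may be affine. Its misfit is $\Phi_0$, and its posterior $\pi_0$ has a positive continuous density and finite moments. For $s>0$ let $r=\lceil s\rceil-1$. The norm $\norm{\cdot}_{C^s}$ is the sum of the supremum norms of the derivatives of order at most $r$ and of the $(s-r)$-H\"older seminorms of those of order $r$. For $0<\epsilon\le1$, our class of problems is
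\begin{equation}\label{eq:class}
\mathcal M_{s,\epsilon}=\big\{\text{misfit of }\mathcal F_0+\mathcal G\ :\ \mathcal G\in C^\infty(\R^D;\R^O),\ \operatorname{supp}\mathcal G\subset\Omega,\ \norm{\mathcal G}_{C^s}\le\epsilon\big\}.
\end{equation}
It is contained in the affine space $\mathcal A=\Phi_0+\{W\in C^\infty(\R^D):\operatorname{supp}W\subset\Omega\}$. Unless stated otherwise, the positive constants $c$ and $C$ may depend on the objects just fixed, on $s$ and on the degree $p$. They never depend on $k$ or $\epsilon$.

We obtain \eqref{eq:main} in five steps:
\begin{enumerate}
\item Describe a loss by its stationarity equations (Section~\ref{sec:schemes}).
\item Show that the points near which $(t_1^p,\dots,t_n^p)$ is close to a map of lower degree with few free parameters have exponentially small volume (Section~\ref{sec:volume}).
\item Deduce from Gromov's waist inequality that $\sum_i t_i^{p+1}$ oscillates on a level set of the latent states (Section~\ref{sec:osc}).
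\item Turn this oscillation into two forward maps with the same latent states and different posterior moments (Section~\ref{sec:lower}).
\item Construct a loss that attains the resulting bound (Section~\ref{sec:upper}).
\end{enumerate}

\subsection{Latent schemes}\label{sec:schemes}

Let $p,k\ge1$ be integers. A \emph{scheme of degree $p$ with $k$ latent states} consists of a set $\Theta\subset\R^k$ and of three maps:
\begin{itemize}
\item the equations $\Psi:\Theta\times\mathcal A\to\R^k$;
\item the trained state $\hat\theta:\mathcal M_{s,\epsilon}\to\Theta$, which satisfies $\Psi(\hat\theta(\Phi);\Phi)=0$;
\item an arbitrary transformation $\mathcal R:\Theta\to\R^D\times\R^{D\times D}$, whose entry $\mathcal R_Q$ estimates $Q$.
\end{itemize}
A differentiable loss $L$ corresponds to $\Psi=\nabla_\theta L$. Only the outputs of the encoder are counted in $k$, and not its weights. We call \emph{slice} the intersection of $\mathcal M_{s,\epsilon}$ with a finite dimensional affine subspace of $\mathcal A$, and we require:
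\begin{itemize}
\item[(H1)] For each $\theta$, the map $\Psi(\theta;\cdot)$ is a polynomial of degree at most $p$ on every finite dimensional affine subspace of $\mathcal A$.
\item[(H2)] The map $\hat\theta$ is continuous on every slice.
\end{itemize}
The scheme is \emph{stable} if, in addition:
\begin{itemize}
\item[(H3)] For every slice and every $\Phi$ in it, there is a neighborhood of $\hat\theta(\Phi)$ in which $\Psi(\cdot\,;\Phi')$ has at most one zero, for all $\Phi'$ in the slice close enough to $\Phi$.
\end{itemize}
Condition (H3) holds if the loss is strictly convex in $\theta$. By the implicit function theorem, it also holds if the loss is $C^2$ in $\theta$ and its Hessian at $\hat\theta(\Phi)$ is invertible. All parts of a scheme may depend on $\mathcal F_0$, $\by$, $s$, $\epsilon$, the prior and the noise model. The errors of the trained state and of the worst stationary point are
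\begin{align*}
\err_Q&=\sup\big\{|\mathcal R_Q(\hat\theta(\Phi))-Q(\Phi)|:\ \Phi\in\mathcal M_{s,\epsilon}\big\},\\
\err^*_Q&=\sup\big\{|\mathcal R_Q(\theta)-Q(\Phi)|:\ \Phi\in\mathcal M_{s,\epsilon},\ \Psi(\theta;\Phi)=0\big\}.
\end{align*}
The affine theorem of \cite{tonini} concerns all stationary points, so it is a guarantee of the second kind.

Many methods satisfy (H1). The ELBO has degree one for every variational family. So do the eUQ-VAE loss, with exact expectations or with a fixed quadrature rule, and the equations that define the Laplace approximation. The Fisher divergence $\E_q|\nabla\log q-\nabla\log\pi_\Phi|^2$ has degree two, and the bound of order $p$ in \cite{bamler} has degree $p$. A correction computed after training may use a further continuous quantity $M(\theta;\Phi)$ of degree at most $p$, such as an entry of the Hessian in linear response. This is covered by adding one state $\theta_{k+1}$ and the equation $\theta_{k+1}=M(\theta;\Phi)$. Conditions (H2) and (H3) have to be checked in each case.

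\emph{Remark.} No positive lower bound on $\err_Q$ survives the removal of one of the three conditions. Without (H1), the equations can state that $\theta$ is the vector of posterior moments. Without (H3), the same trained state solves the equations $\Psi\equiv0$. Without (H2), we can take $k=1$ and $\Psi=\sin\theta$, and use the zeros of $\Psi$ to enumerate a dense set of moments.

\subsection{Volume estimates for polynomial maps}\label{sec:volume}

We write $|\cdot|$ for the Euclidean norm and $\vol$ for the outer Lebesgue measure. For $0\le l\le n$ and $R\ge1$,
\begin{equation}\label{eq:ball}
\vol\{z\in\R^l:|z|\le R\sqrt n\}\le\int_{\R^l}e^{n/2-|z|^2/(2R^2)}\,dz\le(2\pi eR^2)^{n/2}\le(5R)^n .
\end{equation}
We use B\'ezout's inequality in the following form \cite[Section 11.5]{bcr}: for a square system of real polynomial equations, the number of solutions with invertible Jacobian is at most the product of the degrees.

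The first lemma states that a polynomial map which can be kept small has, at most points, a small derivative in most directions. It is in the spirit of the quantitative Sard theorems of \cite{yomdin}. What we need is a constant that is only exponential in the dimension and is independent of the coefficients.

\begin{lem}\label{lem:flat}
Let $K\ge2$, $1\le l\le2n$, $\beta>0$ and $0<\eta<\tau$. Let $S:\R^n\times\R^l\to\R^{2n}$ be a polynomial map of degree at most $K$, and let
\[
A=\{x\in\R^n:\ |x|<K\sqrt n\ \text{ and }\ |S(x,z)|<\eta\sqrt n\text{ for some }z\}.
\]
Call $x\in A$ flat if there are a point $z$ with $|S(x,z)|<\eta\sqrt n$, a linear map $\Lambda:\R^n\to\R^l$ and a subspace $V\subset\R^n$ of codimension at most $\beta n$ such that
\[
|\partial_xS(x,z)\,\xi+\partial_zS(x,z)\,\Lambda\xi|\le\tau|\xi|\qquad\text{for all }\xi\in V.
\]
Then the points of $A$ that are not flat have volume at most $\big(320K^4(\eta/\tau)^\beta\big)^n$.
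\end{lem}

\begin{proof}
For $\kappa>0$, let $A_\kappa$ be the set of $x\in A$ such that $|S(x,z)|^2+\kappa(|z|+1)^2<\eta^2n$ for some $z$. These open sets increase to the bounded open set $A$ as $\kappa\downarrow0$. It is therefore enough to prove the bound within $A_\kappa$, for fixed $\kappa$.

For $b\in\R^l$ let $h(x,z)=|S(x,z)|^2+\kappa|z-b|^2$. The function $h(x,\cdot)$ has a degenerate critical point exactly when $2\kappa b$ is a critical value of $z\mapsto\nabla_z(|S(x,z)|^2+\kappa|z|^2)$. The set of such pairs $(x,b)$ is $\sigma$-compact, and by Sard's theorem its section at each $x$ is null. By Fubini's theorem we can fix $b$, with $|b|<1$, so that $h(x,\cdot)$ has only nondegenerate critical points for almost every $x$. Define
\[
M=\{(x,z):\ |x|<K\sqrt n,\ |S|<\eta\sqrt n,\ \nabla_zh=0,\ \det\nabla_z^2h\ne0\}.
\]
For $x\in A_\kappa$, the function $h(x,\cdot)$ attains its minimum, which is less than $\eta^2n$. Hence almost every $x\in A_\kappa$ is the projection of a point of $M$.

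Locally, $M$ is the graph of a smooth function $z(x)$. We integrate on $M$ with respect to the Lebesgue measure in the local coordinate $x$. For a map $G(x,z)$, we write $\mathcal DG=\partial_xG+\partial_zG\,z'(x)$ for its derivative along $M$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
\mathcal J:=\det\big(I+\eta^{-2}\,\mathcal DS^T\mathcal DS\big)^{1/2}\le\sum_G|\det\mathcal DG|,
\end{equation}
where $G$ ranges over the $\binom{3n}{n}\le8^n$ choices of $n$ components of $(x,S/\eta)$.

Fix such a $G$. It maps $M$ into the ball of radius $2K\sqrt n$, whose volume is at most $(10K)^n$ by \eqref{eq:ball}. On $M$, the Jacobian determinant of $(G,\nabla_zh)$ with respect to $(x,z)$ equals $\det\mathcal DG\cdot\det\nabla_z^2h$, by the Schur complement formula. By B\'ezout's inequality, each value of $G$ is therefore taken at no more than $K^n(2K)^l\le(4K^3)^n$ points of $M$ with $\det\mathcal DG\neq0$. The area formula and \eqref{eq:cb} give
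\begin{equation}\label{eq:area}
\int_M\mathcal J\,dx\le8^n(10K)^n(4K^3)^n=(320K^4)^n.
\end{equation}

If at most $\beta n$ singular values of $\mathcal DS$ exceed $\tau$ at $(x,z)\in M$, then $x$ is flat, with $\Lambda=z'(x)$. On the rest of $M$ we have $\mathcal J\ge(\tau/\eta)^{\beta n}$. By \eqref{eq:area}, this part of $M$ has measure at most $(320K^4)^n(\eta/\tau)^{\beta n}$, and so does its projection. The projection contains almost every point of $A_\kappa$ that is not flat.
\end{proof}

We now use Lemma~\ref{lem:flat} to lower the degree one unit at a time, as in Weyl differencing. Each differentiation turns a small fraction of the variables into free parameters.

\begin{lem}\label{lem:degree}
For every integer $j\ge0$ and every $K\ge2$ there is $\eta=\eta(j,K)\in(0,1]$ with the following property. Let $n\ge1$ and $0\le m\le\eta n$. Let $T:\R^n\times\R^m\to\R^n$ be a polynomial map of degree at most $K$ of the form
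\begin{equation}\label{eq:form}
T_i(t,w)=a_it_i^j+B_i(t,w),\qquad i=1,\dots,n,
\end{equation}
where the $a_i$ are constants with $|a_i|\ge1/K$ and each $B_i$ has degree less than $j$ in $t$ (so $B_i=0$ if $j=0$). Then the set
\[
A(T)=\{x\in\R^n:\ |x|<K\sqrt n\ \text{ and }\ |t-x|^2+|T(t,w)|^2<\eta^2n\text{ for some }(t,w)\}
\]
has volume at most $K^{-n}$.
\end{lem}

\begin{proof}
We argue by induction on $j$, for all $K$ at once. For $j=0$ we have $|T|^2\ge n/K^2$, so the choice $\eta=1/K$ makes $A(T)$ empty. For $j\ge1$ set
\[
K'=900K^4,\qquad\eta'=\eta(j-1,K'),\qquad\beta=\eta'/10,\qquad\tau=\eta'/8,
\]
and choose $\eta\le\beta$ so small that $320K^4(\eta/\tau)^\beta\le1/(2K)$. We apply Lemma~\ref{lem:flat} with $z=(t,w)$ and $S(x,z)=(t-x,T(t,w))$. The points of $A(T)$ that are not flat have volume at most $(2K)^{-n}$.

Let $x$ be flat, with associated $(t,w)$, $V$ and $\Lambda=(\Lambda_t,\Lambda_w)$. The subspace $V_0=V\cap\ker\Lambda_w$ has codimension at most $\beta n+m\le2\beta n$. For $\xi\in V_0$, flatness gives
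\[
|\Lambda_t\xi-\xi|\le\tau|\xi|,\qquad|\partial_tT(t,w)\,\Lambda_t\xi|\le\tau|\xi|.
\]
The first inequality implies $|\xi|\le2|\Lambda_t\xi|$. Hence $V_1=\Lambda_tV_0$ has codimension at most $2\beta n$, and $|\partial_tT(t,w)v|\le2\tau|v|$ for $v\in V_1$.

We use a classical extreme point argument (see, e.g., \cite{beck}). Let $v$ be an extreme point of $V_1\cap[-1,1]^n$, and let $J=\{i:|v_i|=1\}$ have $n'$ elements. If $n'<\dim V_1$, a nonzero vector of $V_1$ would vanish on $J$, and a small multiple of it could be both added to and subtracted from $v$. Therefore
\[
n'\ge(1-2\beta)n\ge n/2,\qquad|\partial_tT(t,w)v|\le2\tau\sqrt n .
\]

There are at most $3^n$ possible patterns $(J,v_J)$. For a fixed pattern, consider the polynomial map
\[
T'(t_J,w')=\big(\partial_tT(t,w)\,v\big)_J,\qquad w'=(w,t_{J^c},v_{J^c}).
\]
It has degree at most $K$, and the dimension of $w'$ is at most $5\beta n\le\eta'n'$. Its components are $ja_iv_it_i^{j-1}+\partial_tB_i(t,w)\,v$ for $i\in J$. Thus it has the form \eqref{eq:form} with $j-1$ and $K'$ in place of $j$ and $K$. A flat point $x$ with this pattern satisfies $|x_J|<K'\sqrt{n'}$ and
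\[
|t_J-x_J|^2+|T'(t_J,w')|^2<(\eta^2+4\tau^2)\,n\le\eta'^2n/2\le\eta'^2n'.
\]
By the induction hypothesis, $x_J$ lies in a set that depends only on the pattern and has volume at most $K'^{-n'}\le(30K^2)^{-n}$. By \eqref{eq:ball}, $x_{J^c}$ lies in a ball of volume at most $(5K)^n$. The flat points therefore have volume at most $3^n(5K)^n(30K^2)^{-n}=(2K)^{-n}$. In total, $\vol A(T)\le2(2K)^{-n}\le K^{-n}$.
\end{proof}

\subsection{Oscillation of power sums}\label{sec:osc}

Let $\gamma_N$ be the standard Gaussian measure on $\R^N$. We recall Gromov's Gaussian waist inequality \cite{gromov}, for which a complete proof is given in \cite[Theorem 1.1]{klartag}.

\begin{thm}[Gromov]\label{thm:waist}
Let $1\le k\le N$ and let $H:\R^N\to\R^k$ be continuous. There is $\theta\in\R^k$ such that, for every $R>0$,
\[
\gamma_N\{x:\dist(x,H^{-1}(\theta))\le R\}\ge\gamma_k\{z:|z|\le R\}.
\]
\end{thm}

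The next theorem is the core of the lower bound.

\begin{thm}\label{thm:osc}
For every integer $p\ge1$ and every $a>0$ there is $c_*=c_*(p,a)>0$ with the following property. Let $1\le k\le c_*N$, let $H:[-1,1]^N\to\R^k$ be continuous, and let
\[
f(t)=\sum_{i=1}^Na_it_i^{p+1},\qquad|a_i|\ge a.
\]
For each value $\theta$ of $H$, let $P_\theta:\R^N\to\R^k$ be a polynomial map of degree at most $p$. Let $Z_\theta$ be a relatively open and closed subset of $\{t\in[-1,1]^N:P_\theta(t)=0\}$, and assume that $H^{-1}(\theta)\subset Z_\theta$. Then there are $\theta$ and $t,t'\in Z_\theta$ such that
\[
f(t)-f(t')>c_*N.
\]
\end{thm}

\begin{proof}
Let $K=\max\{25,p,1/a\}$, let $\eta=\eta(p,K)$ be given by Lemma~\ref{lem:degree}, and set $c_*=\eta^2/30$.

As in \cite{klartag}, we transport the waist inequality to a cube. Let $\Pi:\R^N\to(-\frac12,\frac12)^N$ apply the normal distribution function to each coordinate and subtract $\frac12$. This map is $(2\pi)^{-1/2}$-Lipschitz and sends $\gamma_N$ to the Lebesgue measure. We apply Theorem~\ref{thm:waist} to $H\circ\Pi$ with $R=\sqrt{2k}$, for which the right hand side is at least $\frac12$ by Markov's inequality. We obtain a value $\theta$ such that, writing $Z=Z_\theta$ and $P=P_\theta$, the set
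\[
X=\{x\in(-\tfrac12,\tfrac12)^N:\ \dist(x,Z)^2\le k\}
\]
has volume at least $\frac12$. Suppose, for a contradiction, that $\max_Zf-\min_Zf\le c_*N$.

The set $Z$ may be singular, so we produce Lagrange multipliers by penalization. Both $Z$ and its complement in the zero set of $P$ in the cube are compact. Hence there is $\rho>0$ such that the only zeros of $P$ in $Z^\rho=\{t\in[-1,1]^N:\dist(t,Z)\le\rho\}$ are the points of $Z$. Fix $x\in X$. For $\nu=1,2,\dots$, let $t^\nu$ minimize
\begin{equation}\label{eq:penalty}
f(t)+|t-x|^2+\nu|P(t)|^2
\end{equation}
over $Z^\rho$. Comparison with the point of $Z$ nearest to $x$ shows that the minimum is at most $\max_Zf+k$. Therefore $P(t^\nu)\to0$. Every limit point $t^\infty$ of the sequence lies in $Z$ and satisfies $|t^\infty-x|^2\le c_*N+k\le2c_*N$. We can thus fix $\nu$ so that $t=t^\nu$ satisfies
\[
\dist(t,Z)<\rho,\qquad|t-x|^2<3c_*N.
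\]
In particular, $t$ is a local minimizer of \eqref{eq:penalty} in $[-1,1]^N$.

Let $I=\{i:|t_i|<1\}$ have $n$ elements. For $i\notin I$ we have $|t_i-x_i|\ge\frac12$, so $N-n\le12c_*N$ and $n\ge N/2$. With $\lambda=2\nu P(t)\in\R^k$ and $w=(\lambda,t_{I^c})$, the optimality conditions read
\[
T_i(t_I,w):=(p+1)a_it_i^p+\lambda\cdot\partial_iP(t)=2(x_i-t_i),\qquad i\in I.
\]
As a polynomial map of $(t_I,w)$, $T$ depends only on $I$. It has degree at most $p$ and the form \eqref{eq:form} with $j=p$. The dimension of $w$ is at most $13c_*N\le\eta n$, and
\[
|t_I-x_I|^2+|T(t_I,w)|^2\le5|t-x|^2<15c_*N\le\eta^2n.
\]
Hence $x_I\in A(T)$, and by Lemma~\ref{lem:degree} this set has volume at most $K^{-n}\le5^{-N}$. The remaining coordinates of $x$ lie in a cube of volume one. Summing over the choices of $I$ gives $\frac12\le\vol X\le(2/5)^N$, which is false.
\end{proof}

\subsection{Lower bound for all schemes}\label{sec:lower}

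We first treat a finite dimensional family of posteriors. Let $\bar\bu=\bu-\E_{\pi_0}[\bu]$. If $Q$ is the $j$-th entry of the mean, set $g=\bar u_j$ and $l=j$. If $Q$ is the entry $(j,l)$ of the covariance, set $g=\bar u_j\bar u_l-\E_{\pi_0}[\bar u_j\bar u_l]$. Let $\omega$ be a closed cube on which $g$ does not vanish.

Fix a nonzero $C^\infty$ function $\varphi$, with values in $[0,1]$ and compact support in $(0,1)^D$. Divide $\omega$ into $N=n^D$ equal cubes, and let $\varphi_1,\dots,\varphi_N$ be the rescaled copies of $\varphi$ on them. For $\delta>0$ and a measurable function $b$ with $|b|\le\delta$, define the probability measures
\begin{equation}\label{eq:family}
\pi^t\propto\exp\Big(-b-\delta\sum_{i=1}^Nt_i\varphi_i\Big)\,\pi_0,\qquad t\in[-1,1]^N.
\end{equation}
Schemes for this family, and their errors, are defined as in Section~\ref{sec:schemes}, with $t$, $[-1,1]^N$ and $\R^N$ in place of $\Phi$, $\mathcal M_{s,\epsilon}$ and $\mathcal A$.

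\begin{prop}\label{prop:bumps}
There are $c,\delta_0>0$, depending only on $\pi_0,Q,\omega,\varphi$ and $p$, such that the following holds whenever $\delta\le\delta_0$ and $1\le k\le cN$. Every scheme of degree $p$ with $k$ latent states for the family \eqref{eq:family} has $\err_Q^*\ge c\,\delta^{p+1}$. If the scheme is stable, then $\err_Q\ge c\,\delta^{p+1}$.
\end{prop}

\begin{proof}
Assume $\delta\le1$. All the $O(\cdot)$ terms below are uniform in $N$, $b$ and $t$. For $\psi$ in the list $(1,g,\bar u_j,\bar u_l)$, let
\[
I_\psi(t)=\int\psi\,\exp\Big(-b-\delta\sum_it_i\varphi_i\Big)d\pi_0 .
\]
The $\varphi_i$ have disjoint supports, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
I_\psi(t)=\tilde I_\psi(t)+\frac{(-\delta)^{p+1}}{(p+1)!}\sum_{i=1}^Nt_i^{p+1}\int\psi\,e^{-b}\varphi_i^{p+1}d\pi_0+O(\delta^{p+2}),
\end{equation}
where $\tilde I_\psi$ is a polynomial of degree at most $p$ in $t$. Set $a_i=N\int g\,e^{-b}\varphi_i^{p+1}d\pi_0$. On $\omega$, the function $g$ has constant sign, and both $|g|$ and the density of $\pi_0$ are bounded away from zero. Hence $|a_i|\ge a$ for a constant $a>0$.

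Let $\tilde I:\R^N\to\R^4$ collect the four polynomials $\tilde I_\psi$. We apply Theorem~\ref{thm:osc} to the continuous map $H=(\hat\theta,\tilde I)$ and to the polynomials
\[
P_{(\theta,\zeta)}(t)=\big(\Psi(\theta;t),\,\tilde I(t)-\zeta\big).
\]
This is allowed if $c\le c_*/5$, because $k+4\le5k$. For a general scheme, we take as $Z_{(\theta,\zeta)}$ the whole zero set of $P_{(\theta,\zeta)}$ in the cube. For a stable scheme we take $Z_{(\theta,\zeta)}=H^{-1}(\theta,\zeta)$, which is closed by (H2). It is also open in the zero set. Indeed, let $\hat\theta(t)=\theta$, and let $t'$ be close to $t$ with $\Psi(\theta;t')=0$. Then $\hat\theta(t')$ is a zero of $\Psi(\cdot\,;t')$ close to $\theta$, so it equals $\theta$ by (H3).

We obtain $\theta$, $t$ and $t'$ such that
\[
\Psi(\theta;t)=\Psi(\theta;t')=0,\qquad\tilde I(t)=\tilde I(t'),\qquad\frac1N\sum_ia_i\big(t_i^{p+1}-t_i'^{\,p+1}\big)>c_* .
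\]
In the stable case, moreover, $\hat\theta(t)=\hat\theta(t')=\theta$. Write $[F]=F(t)-F(t')$ for any function $F$ on the cube. By \eqref{eq:taylor}, $[I_\psi]=O(\delta^{p+1})$ for the four functions $\psi$, and
\[
|[I_g]|\ge\frac{c_*}{(p+1)!}\,\delta^{p+1}-O(\delta^{p+2}).
\]
We have $I_1=1+O(\delta)$. The other three functions $\psi$ have mean zero under $\pi_0$, so they satisfy $I_\psi=O(\delta)$ and $[I_\psi/I_1]=[I_\psi]+O(\delta^{p+2})$. Up to an additive constant, the entry $Q$ of $\pi^t$ is
\[
\frac{I_g}{I_1}\quad\text{for the mean},\qquad\frac{I_g}{I_1}-\frac{I_{\bar u_j}}{I_1}\,\frac{I_{\bar u_l}}{I_1}\quad\text{for the covariance}.
\]
In both cases $[Q]=[I_g]+O(\delta^{p+2})$. For $\delta_0$ small, $|[Q]|\ge c_*\delta^{p+1}/(2(p+1)!)$. The single number $\mathcal R_Q(\theta)$ differs by at least $|[Q]|/2$ from one of $Q(t)$ and $Q(t')$.
\end{proof}

\begin{thm}\label{thm:lower}
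Let $p\ge1$ and $s>0$. There is $c>0$ such that the following holds for all $k\ge1$, all $\epsilon\in(0,1]$ and every entry $Q$ of the posterior mean or covariance. Every stable scheme of degree $p$ with $k$ latent states on the class \eqref{eq:class} satisfies
\[
\err_Q\ge c\,\big(\epsilon\,k^{-s/D}\big)^{p+1}.
\]
If only (H1) and (H2) are assumed, the same bound holds for $\err^*_Q$.
\end{thm}

\begin{proof}
Since $\mathcal F_0$ is not constant on $\Omega$, the misfit $\Phi_0$ is positive on an open subset of $\Omega$. Since $g$ is a nonzero polynomial, there is a closed cube $\omega\subset\Omega$ on which $\Phi_0>0$ and $g\neq0$. Let $n$ be the smallest integer for which $N=n^D$ satisfies the condition on $k$ in Proposition~\ref{prop:bumps}. Then $n\le Ck^{1/D}$. We take $b=0$ and
\[
\delta=c_1\epsilon\,n^{-s},\qquad W_t=\delta\sum_it_i\varphi_i,
\]
where $c_1\le\delta_0$ is a small constant. The derivatives of $W_t$ of order $d\le r+1$ are bounded by $C\delta n^d$. Hence $\norm{W_t}_{C^s}\le C\delta n^s=Cc_1\epsilon$.

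It remains to realize $\Phi_0+W_t$ as a misfit. Define
\begin{equation}\label{eq:realize}
\mathcal G_t=(\by-\bmu_E-\mathcal F_0)\Big(1-\sqrt{1+W_t/\Phi_0}\Big)\ \text{ on }\omega,\qquad\mathcal G_t=0\ \text{ elsewhere}.
\end{equation}
The $C^s$ norm is submultiplicative up to a constant. For $c_1$ small, the power series of the square root therefore shows that $\mathcal G_t$ is smooth and that $\norm{\mathcal G_t}_{C^s}\le C\norm{W_t}_{C^s}\le\epsilon$. Adding $\mathcal G_t$ to $\mathcal F_0$ multiplies the residual $\by-\bmu_E-\mathcal F_0$ by $\sqrt{1+W_t/\Phi_0}$ on $\omega$. The new misfit is thus $\Phi_0+W_t$, and it belongs to $\mathcal M_{s,\epsilon}$.

This misfit is affine in $t$. The given scheme therefore restricts to a scheme of degree $p$ for the family \eqref{eq:family}, and stability is preserved. Proposition~\ref{prop:bumps} bounds its error below by $c\,\delta^{p+1}$, and $\delta\ge c\,\epsilon k^{-s/D}$.
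\end{proof}

\emph{Remark.} If $\mathcal F_0$ is affine, $s\ge2$ and $\epsilon$ is small, all the posteriors of the class are strongly log-concave. The obstruction is therefore unrelated to multimodality.

\subsection{A loss that attains the bound}\label{sec:upper}

Divide $\Omega$ into $n^D$ equal cells. Let $\mathcal S_n$ be the space of functions that are polynomials of degree at most $\max\{2,r\}$ on each cell and are constant on $\R^D\setminus\Omega$. Its dimension is at most $Cn^D$. The latent state is a function $\theta\in\mathcal S_n$, and $\mathcal R(\theta)$ consists of the mean and covariance of $q_\theta\propto e^{-\theta}\pi_0$. Exponential families of this kind are classical in density estimation \cite{barron}.

Let $\mathsf e_j(x)=\sum_{i=0}^jx^i/i!$. For $\Phi=\Phi_0+W$ we define the loss of degree $p$
\begin{equation}\label{eq:loss}
L_p(\theta;\Phi)=-\sum_{j=1}^p\int e^{-\theta}\,\mathsf e_j(\theta-W)\,d\pi_0 .
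\end{equation}
The $j$-th integral is the perturbative objective of order $j$ introduced, for odd $j$, in \cite{bamler}. We sum over $j$ because the stationarity equations then become moment matching conditions with a truncated exponential. The resulting remainder of order $p+1$ is analogous to that of higher order influence functions \cite{robins}. For $p=1$, it is the second order effect described in \cite{katsevich,plummer}.

\begin{thm}\label{thm:upper}
Let $p\ge1$ and $s>0$. There are $C$ and $k_0$ such that, for all $k\ge k_0$ and $\epsilon\in(0,1]$, a nondegenerate local minimizer of \eqref{eq:loss}, for a suitable $n$, defines a stable scheme of degree $p$ with at most $k$ latent states on the class \eqref{eq:class}, and
\[
\err_Q\le C\,\big(\epsilon\,k^{-s/D}\big)^{p+1}
\]
for every entry $Q$ of the posterior mean and covariance. For odd $p$, this minimizer is the unique global minimizer. For $p=1$, the distribution $q_{\hat\theta}$ maximizes the ELBO over the family $\{q_\theta\}$.
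\end{thm}

\begin{proof}
Let $n$ be the largest integer with $\dim\mathcal S_n\le k$, so that $n\ge ck^{1/D}$ for $k_0$ large. For $\Phi\in\mathcal M_{s,\epsilon}$, the function $W=\Phi-\Phi_0$ is supported in $\Omega$ and $\norm{W}_{C^s}\le C\epsilon$. Let $\theta^\circ\in\mathcal S_n$ be zero outside $\Omega$ and equal, on each cell, to the Taylor polynomial of $W$ of degree $r$ at its center. Then
\[
\norm{\theta^\circ-W}_\infty\le\Delta:=C\epsilon n^{-s}.
\]
Increasing $k_0$ makes $\Delta$ as small as needed.

We have $L_p=\int\ell(\theta,W)\,d\pi_0$, where $\ell(a,w)=-e^{-a}\sum_{j=1}^p\mathsf e_j(a-w)$. Since $\mathsf e_j'=\mathsf e_{j-1}$,
\begin{equation}\label{eq:ell}
\partial_a\ell=e^{-a}\big(\mathsf e_p(a-w)-1\big),\qquad\partial_a^2\ell=e^{-a}\Big(1-\frac{(a-w)^p}{p!}\Big).
\end{equation}
For bounded $w$ and $|a-w|\le\frac12$, the second derivative lies between two positive constants. The first vanishes at $a=w$, so in this range
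\begin{equation}\label{eq:quadratic}
c\,(a-w)^2\le\ell(a,w)-\ell(w,w)\le C(a-w)^2.
\end{equation}
The Hessian of $L_p$ is positive definite on the compact convex set $\mathcal U_\Phi=\{\theta\in\mathcal S_n:\norm{\theta-W}_\infty\le\frac12\}$, which contains $\theta^\circ$. Let $\hat\theta=\hat\theta(\Phi)$ be the unique minimizer on this set.

The minimization splits into independent problems on the cells and on $\R^D\setminus\Omega$, where $\hat\theta=0$. On a cell $\omega'$, we compare $\hat\theta$ with $\theta^\circ$. By \eqref{eq:quadratic} and the bounds on the density of $\pi_0$ in $\Omega$, we get $\int_{\omega'}(\hat\theta-W)^2d\bu\le C\Delta^2\vol(\omega')$. The same bound, with a larger $C$, then holds for the polynomial $\hat\theta-\theta^\circ$. For polynomials of bounded degree on a cube, the supremum norm is at most a constant times the root mean square, independently of the size of the cube. Hence
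\begin{equation}\label{eq:sup}
\norm{\hat\theta-W}_\infty\le C\Delta\le\tfrac14 .
\end{equation}
So $\hat\theta$ is interior to $\mathcal U_\Phi$. It is a nondegenerate stationary point, and it is the only stationary point in $\mathcal U_\Phi$. On a slice, the implicit function theorem continues it to a locally unique stationary point for each nearby $\Phi'$. By \eqref{eq:sup}, this point lies in $\mathcal U_{\Phi'}$, so it equals $\hat\theta(\Phi')$. This proves (H2) and (H3).

Let $\psi$ be a monomial of degree at most two. Then $\psi\mathbf 1_\Omega\in\mathcal S_n$, and by \eqref{eq:ell} stationarity in this direction reads
\[
\int_\Omega\psi\,e^{-\hat\theta}\big(\mathsf e_p(\hat\theta-W)-1\big)\,d\pi_0=0.
\]
Since $\hat\theta=W=0$ outside $\Omega$, it follows from \eqref{eq:sup} that
\[
\Big|\int\psi\,\big(e^{-W}-e^{-\hat\theta}\big)\,d\pi_0\Big|=\Big|\int_\Omega\psi\,e^{-\hat\theta}\big(e^{\hat\theta-W}-\mathsf e_p(\hat\theta-W)\big)\,d\pi_0\Big|\le C\Delta^{p+1}.
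\]
These unnormalized moments are bounded, and the normalizing constants ($\psi=1$) are bounded away from zero. The means and covariances of $\pi_\Phi$ and $q_{\hat\theta}$ therefore differ by at most $C\Delta^{p+1}\le C(\epsilon k^{-s/D})^{p+1}$.

Now let $p$ be odd. The Taylor polynomials of the exponential of even degree are positive, so $\mathsf e_p$ is increasing and $\partial_a\ell$ has the sign of $a-w$. With \eqref{eq:quadratic}, this gives $\ell(a,w)-\ell(w,w)\ge c\min\{(a-w)^2,1\}$ for all $a\in\R$. In particular, zero is the unique optimal constant outside $\Omega$. Suppose that the loss of $\theta$ on a cell $\omega'$ is at most that of $\theta^\circ$. Then the polynomial $v=\theta-\theta^\circ$ satisfies
\[
c\min\{\norm{v}_{L^\infty(\omega')}^2,1\}\le\frac1{\vol(\omega')}\int_{\omega'}\min\{v^2,1\}\,d\bu\le C\Delta^2,
\]
where the first inequality is the equivalence of norms applied to $v/\max\{1,\norm{v}_{L^\infty(\omega')}\}$. For $\Delta$ small, it follows that $|\theta-W|\le\frac12$ on $\omega'$. The constraint that defines $\mathcal U_\Phi$ can thus be dropped, and $\hat\theta$ is the unique global minimizer.

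Finally, let $p=1$. Up to a constant, the ELBO is $\mathcal E(q)=-\E_q[W]-KL(q\|\pi_0)$. If $\int e^{-\theta}d\pi_0=1$ and $a\in\R$, then $L_1(\theta+a;\Phi)=-e^{-a}(1+a+\mathcal E(q_\theta))$. The minimum over $a$ is $-e^{\mathcal E(q_\theta)}$. Since $\mathcal S_n$ contains the constants, minimizing $L_1$ is equivalent to maximizing $\mathcal E$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{eq:main}, the infimum being taken over the stable schemes of degree $p$ with at most $k$ latent states.

\section{Consequences for variational autoencoders}\label{sec:vae}

In Section~\ref{sec:euq}, we verify that the eUQ-VAE is a stable scheme near affine maps and bound its error from below. In Section~\ref{sec:sensor}, we keep the forward map fixed and let the observations vary.

\subsection{The eUQ-VAE near an affine forward map}\label{sec:euq}

Let $q=\mathcal N(\bmu,\Gamma)$, $V=\Phi+\frac12\norm{\bu-\bmu_\pr}^2_{\Gamma_\pr^{-1}}$ and $B=\Gamma_\pr+(\bmu-\bmu_\pr)(\bmu-\bmu_\pr)^T$. With exact expectations, the loss and the covariance estimate of \cite{tonini} can be written as
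\[
L_\alpha(\bmu,\Gamma;\Phi)=(1-\alpha)\tr(\Gamma^{-1}B)+2\alpha\,\E_q[V],\qquad\Gamma_{\mathrm{post}}=\frac{\alpha}{1-\alpha}\,\Gamma B^{-1}\Gamma .
\]

\begin{cor}\label{cor:euq}
Let $\mathcal F_0$ be affine and nonconstant, and let $\alpha\in(0,1)$. Then $L_\alpha(\cdot\,;\Phi_0)$ is jointly strictly convex and has a unique stationary point, with proxy distribution $q_0$. There are $c,\epsilon_0>0$, which depend also on $\alpha$, such that for $\epsilon\le\epsilon_0$ this point extends to a stable scheme of degree one on $\mathcal M_{s,\epsilon}$, and:
\begin{enumerate}
\item for every transformation of $(\bmu,\Gamma)$ and every entry $Q$, we have $\err_Q\ge c\,\epsilon^2$;
\item if $q_0\ne\pi_0$, the estimate $\Gamma_{\mathrm{post}}$ has $\err_Q\ge c\,\epsilon$ for some entry $Q$ of the covariance.
\end{enumerate}
\end{cor}

\begin{proof}
The function $(\bmu,\Gamma)\mapsto\norm{\bmu-\bmu_\pr}^2_{\Gamma^{-1}}$ is jointly convex \cite[Section 3.1.7]{boyd}. The second derivative of $\tr(\Gamma^{-1}\Gamma_\pr)$ in a symmetric direction $X\neq0$ is $2\tr(\Gamma^{-1}X\Gamma^{-1}X\Gamma^{-1}\Gamma_\pr)>0$. For $\Phi=\Phi_0$, the term $\E_q[V]$ is a strictly convex quadratic function of $\bmu$ plus $\frac12\tr(\Gamma_0^{-1}\Gamma)$, where $\Gamma_0$ is the covariance of $\pi_0$. Thus the loss has a positive definite Hessian and compact sublevel sets, and it has exactly one stationary point.

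The term $\E_q[W]$ is a smooth function of $(\bmu,\Gamma,W)$, when $W$ ranges over the continuous functions on $\Omega$ with the supremum norm. The implicit function theorem gives a smooth and locally unique branch of stationary points for small $\norm{W}_\infty$. This is a stable scheme with $k=D(D+3)/2$, and (1) follows from Theorem~\ref{thm:lower}.

For (2), we use $\partial_\Gamma\E_q[V]=\frac12\E_q[\nabla^2V]$. Stationarity in $\Gamma$ then reads $\Gamma_{\mathrm{post}}^{-1}=\E_q[\nabla^2V]$. Let $W$ be smooth and supported in the interior of a cube $\omega\subset\Omega$ on which $\Phi_0>0$. By \eqref{eq:realize}, $\Phi_0+\lambda W\in\mathcal M_{s,\epsilon}$ for $|\lambda|\le c\epsilon$, with $c$ depending on $W$. Along this line,
\[
\Gamma_{\mathrm{post}}^{-1}=\Gamma_0^{-1}+\lambda\,\E_{q_0}[\nabla^2W]+O(\lambda^2).
\]
By Gaussian integration by parts, the derivative of the true covariance at $\lambda=0$ is
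\[
-\E_{\pi_0}[(\bar\bu\bar\bu^T-\Gamma_0)W]=-\Gamma_0\,\E_{\pi_0}[\nabla^2W]\,\Gamma_0 .
\]
The inverse of the true covariance is therefore $\Gamma_0^{-1}+\lambda\,\E_{\pi_0}[\nabla^2W]+O(\lambda^2)$. Identifying the two Gaussian measures with their densities, the first order coefficients differ by $\int W\,\nabla^2(q_0-\pi_0)\,d\bu$. If $q_0\ne\pi_0$, the analytic function $\nabla^2(q_0-\pi_0)$ does not vanish identically on $\omega$, because otherwise $q_0-\pi_0$ would be affine and integrable, hence zero. We choose $W$ so that the integral is nonzero, take $\lambda=c\epsilon$ and decrease $\epsilon_0$ if necessary.
\end{proof}

The first assertion also settles the joint convexity in the affine case, which was asked for in \cite{tonini}.

\subsection{A known forward map with many observations}\label{sec:sensor}

In Theorem~\ref{thm:lower}, the scheme learns about the perturbation $\mathcal G$ only through its equations. One might hope to escape the bound by designing the loss and the transformation for the specific forward map. This is not possible in general when the encoder has to serve all the observations in a box.

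Let a source with position $u\sim\mathcal N(0,1)$ be observed by $O$ sensors that cover the interval $[2,3]$:
\begin{equation}\label{eq:sensor}
\mathcal F_i(u)=\varphi\big(O(u-2)-i+1\big),\quad i=1,\dots,O,\qquad E\sim\mathcal N(0,\sigma^2I),
\end{equation}
where $\varphi$ is the function of Section~\ref{sec:lower} for $D=1$. We consider schemes indexed by $\by\in[-\sigma,\sigma]^O$, with equations of degree at most $p$ in $\by$. The trained state $\by\mapsto\hat\theta(\by)$ is now the encoder itself, so (H2) holds for any network with continuous activations. The stationarity equations of the ELBO and of the eUQ-VAE have degree one in $\by$, since the term $|\by|^2/(2\sigma^2)$ of the misfit does not contribute to their gradients.

\begin{cor}\label{cor:sensor}
For every $p\ge1$ there are $c,\sigma_0>0$, depending only on $p$ and $\varphi$, with the following property. Let $\sigma\ge\sigma_0$ and $1\le k\le c\,O$. For the problem \eqref{eq:sensor}, every stable scheme of degree $p$ in $\by$ with $k$ latent states has worst-case error at least $c\,\sigma^{-(p+1)}$ over $\by\in[-\sigma,\sigma]^O$, both for the posterior mean and for the posterior variance. With $k=O$, a stable scheme of degree one is exact.
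\end{cor}

\begin{proof}
Set $N=O$, $\omega=[2,3]$, $\delta=1/\sigma$ and $t=-\by/\sigma$, so that $\mathcal F_i=\varphi_i$. The misfit is
\[
\tfrac12|t|^2+\delta\sum_it_i\varphi_i+\tfrac12\delta^2\sum_i\varphi_i^2 .
\]
The posteriors therefore form the family \eqref{eq:family}, with $\pi_0=\mathcal N(0,1)$ and $b=\frac12\delta^2\sum_i\varphi_i^2$. We have $0\le b\le\delta$ for $\sigma\ge1$. The functions $g=u$ and $g=u^2-1$ do not vanish on $\omega$, so Proposition~\ref{prop:bumps} applies to both moments. For $k=O$, take $\Psi(\theta;\by)=\theta-\by$ and let $\mathcal R$ return the exact moments.
\end{proof}

The error bound does not decrease with $O$. Although only two numbers are sought, a fixed small error requires a latent dimension proportional to the number of observations.

\section{Conclusions}\label{sec:concl}

We determined, up to constants, how accurately the posterior mean and covariance can be read from $k$ stable latent states of a loss of degree $p$ in the log-likelihood. On the H\"older classes \eqref{eq:class}, and for $k$ above a constant, the best worst-case error has order $(\epsilon k^{-s/D})^{p+1}$. The exact recovery proved in \cite{tonini} for affine maps therefore has no analogue on these classes, whichever polynomial loss and transformation are used. Among losses of degree one, the freedom to transform the latent states does not improve on the rate of the ELBO with a piecewise polynomial exponential family. Raising the degree does improve it, and the losses \eqref{eq:loss} obtain the full gain.

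The results have some limitations. They concern exact stationary points and worst-case errors, and they do not measure the cost of evaluating the loss or the transformation. The constants depend on $D$, $p$ and the noise level, and the family used in Theorem~\ref{thm:upper} is not practical in high dimension. The lower bound does not cover trained states that jump as the problem varies, as global minimizers of nonconvex losses can do. Nor does it cover importance weighted objectives, or training on sampled parameters as in \cite{goh}, which are not polynomial in the log-likelihood. It remains open to find the optimal rates for analytic forward maps, and for the classes generated by a given differential equation.

\end{document}
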